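# Jacobi's Condition without Normality: A Parity Theorem for the Second Variation

Claude

*Autonomous unpublished manuscript*

**Abstract** In the isoperimetric problem of Lagrange with inequality and equality constraints, a solution that is not normal may have no multiplier with nonnegative second variation. We show that a form of Jacobi's condition holds nevertheless. Every weak local solution of a problem with $C^2$ data has a nonzero Fritz John multiplier whose second variation has finite index and, if this multiplier satisfies the strengthened Legendre condition, its Jacobi determinant is nonnegative on the whole interval. Its isolated interior conjugate points then have even multiplicity. The result follows from a parity theorem for smooth problems with finitely many constraints, in which the set of multipliers may have any dimension. That theorem also yields a multiplier whose second variation, on the critical subspace, has only negative eigenvalues of even multiplicity. An example shows that double conjugate points cannot be avoided.

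**Keywords** Isoperimetric constraints · Second-order conditions · Normality · Conjugate points · Euler class

**Mathematics Subject Classification** 49K15 · 49K27 · 90C46

## 1 Introduction

This paper answers the following question: what remains of Jacobi's necessary condition when no normality assumption is made? In the classical theory [2, 3], a certain determinant formed with solutions of the Jacobi equation cannot vanish inside the interval. We prove that, without normality, a multiplier can always be chosen so that, if it satisfies the strengthened Legendre condition, this determinant does not change sign.

Our starting point is the work of Becerril and Rosenblueth [1] on the fixed endpoint problem with isoperimetric inequality and equality constraints. They replace strong normality by normality relative to a set that takes the signs of the multipliers into account, and they obtain a nonnegative second variation on the whole critical cone. Their assumption still makes the multiplier unique. They also ask for an extension to optimal control.

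Three kinds of results are known when the multiplier is not unique.

The first kind retains the classical conclusion, on the critical subspace, under further restrictions. This is possible if the normalized multipliers form a segment, as shown by McShane [4] and, by means of Yuan's lemma [5], by Baccari and Trad [6]. It is also possible under various rank conditions [7–9]. It is impossible in general, already for a two-dimensional set of multipliers (see [4, 10] and the discussion in [7]).

The second kind lets the multiplier depend on the critical direction [11, 12].

The third kind is due to Arutyunov [12] and to Agrachev and Sarychev [13]. It provides one multiplier whose second variation has index bounded by the corank of the constraints (see [14] for refinements and [15] for a recent use). This limits the number of conjugate points, but the limit grows with the corank, and the first few conjugate points give no information.

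The condition obtained here involves one multiplier, needs no constraint qualification, and has the same form for every corank. It can be imposed together with the index bound. It also applies to optimal control problems without pointwise constraints.

The closest earlier work that we know relates multiple eigenvalues to the geometry of quadratic maps. Multiplicity of an *extreme* eigenvalue is studied in [16–18]. Agrachev and Lerario [19] compute the mod 2 homology of a system of quadratic inequalities from the index function on the multipliers, with a differential determined by eigenvalue crossings. We take from [13, 19] the idea of studying the negative eigenspaces as bundles over the multipliers. To our knowledge, the conclusion that *all* negative eigenvalues of one multiplier pair off is new. It rests on the vanishing of the real Euler class in odd rank, which we use through Chern's proof of the Gauss–Bonnet theorem [20].

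Section 2 states the problem, the main result and a general parity theorem, and deduces the former from the latter. Section 3 proves the parity theorem. Section 4 gives an example and applications.

## 2 The Problem and Main Results

Let $T=[t_0,t_1]$. An *arc* is a piecewise $C^1$ function from $T$ to $\mathbb R^n$, and $Y$ denotes the space of arcs vanishing at $t_0$ and $t_1$, with norm
$$\|y\|^2=\int_{t_0}^{t_1}|\dot y(t)|^2dt .$$
Given $C^2$ functions $L_0,\dots,L_q$ on $T\times\mathbb R^n\times\mathbb R^n$ and constants $b_\gamma$, set
$$I_\gamma(x)=b_\gamma+\int_{t_0}^{t_1}L_\gamma(t,x(t),\dot x(t))\,dt\qquad(\gamma=0,\dots,q).$$
Let $R,Q$ be a partition of $\{1,\dots,q\}$. Problem (P) is to minimize $I_0$ over the arcs with prescribed endpoints that satisfy
$$I_\alpha(x)\le0\quad(\alpha\in R),\qquad I_\beta(x)=0\quad(\beta\in Q).$$
An admissible arc $x_0$ is a *weak local solution* if it minimizes $I_0$ among the admissible arcs for which $x-x_0$ and $\dot x-\dot x_0$ are uniformly small.

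### 2.1 Multipliers and Critical Directions

Fix an admissible arc $x_0$, and let $I_a=\{\alpha\in R: I_\alpha(x_0)=0\}$. For $\lambda\in\mathbb R^{q+1}$ put $J_\lambda=\sum_0^q\lambda_\gamma I_\gamma$ and $F=\sum_0^q\lambda_\gamma L_\gamma$. The second variation of $J_\lambda$ is
$$J''_\lambda(x_0;y)=\int_{t_0}^{t_1}2\Omega(t,y,\dot y)\,dt,\qquad 2\Omega=\langle y,F_{xx}y\rangle+2\langle y,F_{x\dot x}\dot y\rangle+\langle\dot y,F_{\dot x\dot x}\dot y\rangle,$$
with the derivatives evaluated along $x_0$. The cone $\mathcal M$ of *multipliers* consists of all $\lambda$ such that

i. $\lambda_0\ge0$, $\lambda_\alpha\ge0$ and $\lambda_\alpha I_\alpha(x_0)=0$ $(\alpha\in R)$;

ii. $J_\lambda'(x_0;y)=0$ for all $y\in Y$.

Put $k=\dim\mathcal M-1$. This number does not exceed the corank of the first variations of the active constraints. The *critical cone* and the *critical subspace* are
$$\mathcal C=\{y\in Y: I'_\alpha(x_0;y)\le0\ (\alpha\in\{0\}\cup I_a),\ I'_\beta(x_0;y)=0\ (\beta\in Q)\},\qquad V=\mathcal C\cap(-\mathcal C).$$

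Let $\lambda\in\mathcal M$ with $\lambda_0=1$. In the terminology of [1], $x_0$ is *normal relative to* $S_1$ if $\mu=0$ is the only solution of $\sum_1^q\mu_\gamma I_\gamma'(x_0;\cdot)=0$ on $Y$ satisfying $\mu_\alpha\ge0$ and $\mu_\alpha I_\alpha(x_0)=0$ for all $\alpha\in R$ with $\lambda_\alpha=0$. The main result of [1] reads as follows.

**Theorem 2.1** *If $x_0$ solves (P) and is normal relative to $S_1$, then $J_\lambda''(x_0;y)\ge0$ for all $y\in\mathcal C$.*

This assumption forces $k=0$. Indeed, it applies to $\mu=\lambda'-\lambda'_0\lambda$ for any $\lambda'\in\mathcal M$. From now on $k$ is arbitrary.

### 2.2 Conjugate Points

The *index* $\operatorname{ind}(H,Z)$ of a quadratic form $H$ on a space $Z$ is the supremum of the dimensions of the subspaces of $Z$ on which $H$ is negative definite.

**Definition 2.1** We say that $H$ has *stable index* $m<\infty$ on $Z$ if, for some $\epsilon>0$, both forms $H\pm\epsilon\|\cdot\|^2$ have index $m$ on $Z$.

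In finite dimension, this means that $H$ is nonsingular on $Z$ and has index $m$.

Let $V_\tau$ consist of the elements of $V$ vanishing on $[\tau,t_1]$. Choose a basis for the span of the functionals $I'_\gamma(x_0;\cdot)$ on $Y$, where $\gamma\in\{0\}\cup I_a\cup Q$. After integration by parts, its elements have the form $\int\langle\beta_i,\dot y\rangle dt$ $(i=1,\dots,s)$, with $\beta_i$ piecewise continuous. Form the $n\times(n+s)$ matrix
$$B(t)=(\mathrm{Id},\beta_1(t),\dots,\beta_s(t)).$$
Then $V_\tau$ is identified with the arcs on $[t_0,\tau]$ for which $y(t_0)=0$ and $\int_{t_0}^\tau B^{\mathsf T}\dot y\,dt=0$.

Suppose that $\lambda$ satisfies the *strengthened Legendre condition*, that is, $F_{\dot x\dot x}$ is uniformly positive definite along $x_0$. For $\xi\in\mathbb R^{n+s}$, the Jacobi equation
$$\Omega_{\dot y}(t,y,\dot y)=\int_{t_0}^t\Omega_y(\sigma,y,\dot y)\,d\sigma+B(t)\xi,\qquad y(t_0)=0,\tag{1}$$
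has a unique solution $y_\xi$. Define the matrix $D(\tau)$ and the *Jacobi determinant* by
$$D(\tau)\xi=\int_{t_0}^\tau B^{\mathsf T}\dot y_\xi\,dt,\qquad\Delta_\lambda(\tau)=\det D(\tau).$$
This is the classical determinant of the isoperimetric problem [3]. Another choice of the $\beta_i$ multiplies it by a positive constant. Its zeros $\tau>t_0$ are the *conjugate points*, with *multiplicity* $\dim\ker D(\tau)$.

Our main result is the following.

**Theorem 2.2** *If $x_0$ is a weak local solution of (P), then there is a nonzero $\lambda\in\mathcal M$ with the following properties.*

a. *The index of $J''_\lambda(x_0;\cdot)$ on $V$ is at most $k$.*

b. *There is no $\tau\in T$ for which $J''_\lambda(x_0;\cdot)$ has an odd stable index on $V_\tau$.*

c. *If $\lambda$ satisfies the strengthened Legendre condition, then*
$$\Delta_\lambda(\tau)\ge0\quad\text{for all }\tau\in T,$$
*and every isolated conjugate point in $(t_0,t_1)$ has even multiplicity.*

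Part (a) alone is essentially the index theorem of [12, 13]. Since $V$ has finite codimension in $Y$, it implies $F_{\dot x\dot x}\ge0$ along $x_0$. Thus the proviso in (c) only asks that $F_{\dot x\dot x}$ be nonsingular. It holds automatically if, for instance, no nonzero multiplier has $\lambda_0=0$, the matrix $(L_0)_{\dot x\dot x}$ is positive definite, and the constraint integrands are affine in $\dot x$.

Part (c) follows from (b) and the next proposition, which is a form of the Morse index theorem (compare [21]).

**Proposition 2.1** *Let $\lambda$ satisfy the strengthened Legendre condition. If $\Delta_\lambda(\tau)\ne0$, then $J''_\lambda(x_0;\cdot)$ has a stable index $m(\tau)$ on $V_\tau$, and the sign of $\Delta_\lambda(\tau)$ is $(-1)^{m(\tau)}$. Across an isolated conjugate point in $(t_0,t_1)$, the index increases by the multiplicity.*

*Proof* Write $H$ for the second variation and for its bilinear form. Let $\bar V_\tau$ be the completion of $V_\tau$, obtained by allowing $\dot y\in L^2$. On $\bar V_\tau$ the form $H$ is the sum of a coercive form and a compact one. Its spectrum in $(-\infty,0]$ therefore consists of finitely many eigenvalues of finite multiplicity. By density, the index on $V_\tau$ is the number of negative eigenvalues, and it is stable if $0$ is not an eigenvalue.

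For $v\in\bar V_\tau$, integration by parts gives
$$H(y,v)=\int_{t_0}^\tau\Big\langle\Omega_{\dot y}-\int_{t_0}^t\Omega_y\,d\sigma,\ \dot v\Big\rangle dt .$$
The functions $\dot v$ fill the orthogonal complement of the columns of $B$ in $L^2(t_0,\tau)$. Hence $H(y_\xi,v)=0$ for all $\xi$, and the null vectors of $H$ on $\bar V_\tau$ are precisely the $y_\xi$ with $D(\tau)\xi=0$.

Suppose that $\Delta_\lambda(\tau)\neq0$. The columns of $B$ are then independent on $[t_0,\tau]$, because $B\xi=0$ there would give $y_\xi=0$. Whenever these columns are independent, $\xi\mapsto y_\xi|_{[t_0,\tau]}$ is injective, so $\dim\ker D(\tau)$ is the nullity of $H$. In particular, the index is stable.

Apply the same construction to $H^\kappa=H+\kappa\|\cdot\|^2$ for $\kappa\ge0$, obtaining solutions $y^\kappa_\xi$ and matrices $D_\kappa=D_\kappa(\tau)$. We claim that $\kappa\mapsto\det D_\kappa$ vanishes at each point to order exactly $\dim\ker D_\kappa$. It suffices to show that $D'_\kappa$ induces an injective map from the kernel of $D_\kappa$ to its cokernel.

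So let $D_\kappa\xi=0$ and $D'_\kappa\xi+D_\kappa\xi'=0$. Then both $y=y^\kappa_\xi$ and
$$\eta=\frac{d}{d\sigma}\,y^{\kappa+\sigma}_{\xi+\sigma\xi'}\Big|_{\sigma=0}$$
belong to $V_\tau$. Differentiating the identity $H^{\kappa+\sigma}(y^{\kappa+\sigma}_{\xi+\sigma\xi'},y)=0$ yields $H^\kappa(\eta,y)+\|y\|^2=0$. The first term is zero because $y$ is a null vector. Thus $y=0$ and $\xi=0$, which proves the claim.

The orders of the zeros with $\kappa>0$ consequently add up to $m(\tau)$. For large $\kappa$, the segment joining $H^\kappa$ to $\|\cdot\|^2$ consists of positive definite forms, so the corresponding determinants do not vanish. For $\|\cdot\|^2$ the matrix is the Gram matrix $\int B^{\mathsf T}B\,dt$, whose determinant is positive. This gives the sign of $\Delta_\lambda(\tau)$.

Finally, the index is a left continuous function of $\tau$, since $\bigcup_{\sigma<\tau}V_\sigma$ is dense in $V_\tau$. The sum of index and nullity is right continuous, by coercivity and weak compactness [21]. At an isolated conjugate point the index therefore jumps by the nullity. The latter equals $\dim\ker D(\tau)$, since the columns of $B$ are already independent on a shorter interval. ∎

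### 2.3 The Parity Theorem

It remains to prove parts (a) and (b) of Theorem 2.2. They are a special case of a general result.

Let $Y$ now be any real inner product space. Let $\Gamma$ be a map with values in $\mathbb R^\ell$ such that $\Gamma(0)=0$ and, on each finite-dimensional subspace of $Y$, $\Gamma$ is defined and $C^2$ near the origin. Write
$$\Gamma(ry)=r\,\Gamma'y+\tfrac12r^2\,\Gamma''(y)+o(r^2),$$
and assume that $|\Gamma''(y)|\le\mathrm{const}\,\|y\|^2$. Given a convex polyhedral cone $K\subset\mathbb R^\ell$, put
$$\mathcal M=\{\lambda:\langle\lambda,z\rangle\le0\ (z\in K),\ \langle\lambda,\Gamma'y\rangle=0\ (y\in Y)\},\qquad k=\dim\mathcal M-1,$$
$$\mathcal C=\{y:\Gamma'y\in K\},\qquad H_\lambda(y)=\langle\lambda,\Gamma''(y)\rangle .$$

**Definition 2.2** The map $\Gamma$ is *extremal* if every finite-dimensional subspace of $Y$ contains a neighborhood $U$ of the origin for which there are arbitrarily small $e\in\mathbb R^\ell$ with $\Gamma(y)+e\notin K$ for all $y\in U$.

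A *chain* in a subspace $V\subset Y$ is a family of pairs $(Z,c)$, with $Z$ a subspace of $V$ and $c\ge0$, any two of which can be ordered so that $Z\subset Z'$ and $c\ge c'$.

**Theorem 2.3** *Let $\Gamma$ be extremal, and let $V$ be a linear subspace contained in $\mathcal C$. If $\mathcal M$ contains no line, it is enough that $V\subset\mathcal C\cup(-\mathcal C)$. For every chain in $V$ there is a nonzero $\lambda\in\mathcal M$ such that*

a. *$\operatorname{ind}(H_\lambda,V)\le k$;*

b. *for no pair $(Z,c)$ of the chain does $H_\lambda+c\|\cdot\|^2$ have an odd stable index on $Z$.*

To obtain Theorem 2.2, let $\Gamma(y)$ have the components $I_\gamma(x_0+y)-I_\gamma(x_0)$, for $\gamma\in\{0\}\cup I_a\cup Q$. Let $K$ be the cone whose components are nonpositive on $\{0\}\cup I_a$ and zero on $Q$. At a weak local solution, $\Gamma$ is extremal with $e=(\eta,0,\dots,0)$, $\eta>0$. The objects $\mathcal M$, $\mathcal C$ and $H_\lambda$ are those of Sect. 2.1, and we use the chain $\{(V_\tau,0):\tau\in T\}$.

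Another choice of chain gives a spectral form of the theorem. It involves no Legendre condition.

**Corollary 2.1** *Under the assumptions of Theorem 2.3, there is a nonzero $\lambda\in\mathcal M$ with the following property. The negative spectrum of the operator representing $H_\lambda$ on the completion of $V$ consists of at most $k$ eigenvalues, counted with multiplicity, and each of them has even multiplicity.*

*Proof* Use the chain $\{(V,c):c\ge0\}$. Part (a) gives the first assertion. If $c>0$ and $-c$ is not an eigenvalue, then the number of eigenvalues below $-c$ is a stable index of $H_\lambda+c\|\cdot\|^2$, and so it is even. ∎

## 3 Flags, Multipliers and Parity

Throughout this section, $\mathbb B$ and $\mathbb S$ denote the closed unit ball and the unit sphere of $\mathbb R^N$, and $\Sigma$ is a smooth manifold of dimension $k$.

We shall use the following formula of Chern [20] (see [22] for general vector bundles). Let $N$ be even, and let an oriented Euclidean vector bundle of rank $N$ carry a metric connection. In an oriented orthonormal frame, let $\omega_{ab}$ and $\Theta_{ab}$ be the connection and curvature forms. On the unit sphere bundle, let $u_a$ be the components of the tautological unit vector, and put $\theta_a=du_a+\sum_b\omega_{ab}u_b$. The forms
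$$\Phi_i=\sum\varepsilon_{a_1\dots a_N}\,u_{a_1}\theta_{a_2}\cdots\theta_{a_{N-2i}}\,\Theta_{a_{N-2i+1}a_{N-2i+2}}\cdots\Theta_{a_{N-1}a_N}\qquad(0\le i<N/2)$$
do not depend on the frame. There are constants $c_i$, with $c_0\ne0$, such that $\Pi=\sum c_i\Phi_i$ satisfies
$$d\Pi=\operatorname{Pf}(\Theta),\tag{2}$$
where $\operatorname{Pf}$ is the Pfaffian. On each fiber, $\Pi$ is a nonzero multiple of the volume form.

The first lemma is the main step. Its bundles are defined only locally, and their ranks may differ from one open set to another.

**Lemma 3.1** *Let $O_1,\dots,O_p$ be open subsets of $\Sigma$, and let $E_j$ be a smooth subbundle of $O_j\times\mathbb R^N$ whose rank, at each point, is either odd or larger than $k$. Suppose that $E_i\subset E_j$ over $O_i\cap O_j$ whenever $i<j$. Then, for every smooth map $f:\mathbb B\to\bigcup_jO_j$, there are $v\in\mathbb S$ and $j$ such that $f(v)\in O_j$ and $v\in E_j(f(v))$.*

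*Proof* We may assume that $N$ is even. Otherwise, replace $E_j$ by $E_j\times\{0\}\subset\mathbb R^{N+1}$ and $f$ by $(v,t)\mapsto f(v)$.

Choose open sets $U_j$, with compact closures $\bar U_j\subset O_j$, whose union $U$ contains $f(\mathbb B)$. For $\lambda\in\Sigma$ put $\mathcal J(\lambda)=\{j:\lambda\in\bar U_j\}$. Each $\lambda$ has a neighborhood that lies in $O_j$ for $j\in\mathcal J(\lambda)$ and misses $\bar U_j$ for the other $j$.

On a smaller neighborhood, the nested bundles $E_j$, $j\in\mathcal J(\lambda)$, admit an adapted orthonormal frame. Take the connection for which this frame is parallel. Gluing these connections by a partition of unity gives a metric connection on $\Sigma\times\mathbb R^N$ that preserves $E_j$ over $U_j$, for every $j$.

Near a point of $U_j$, use an oriented orthonormal frame whose first $d$ vectors span $E_j$. Then $\omega_{ab}=\Theta_{ab}=0$ for $a\le d<b$. This has the following consequence.

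($*$) A product of curvature forms $\Theta_{ab}$ in which each of the indices $1,\dots,d$ occurs exactly once is zero.

Indeed, in a nonzero product these indices would be paired with each other. This is impossible if $d$ is odd. If $d$ is even, then $d>k$, and the factors involved form a $d$-form on $\Sigma$, which vanishes.

By ($*$), $\operatorname{Pf}(\Theta)=0$ on $U$. By (2), the form $\Pi$ is therefore closed on $U\times\mathbb S$.

Suppose now that the lemma is false. We construct a smooth map $g:\mathbb S\to\mathbb S$ such that
$$\langle g(v),v\rangle>0,\qquad g(v)\perp E_j(f(v))\quad\text{whenever }f(v)\in U_j.\tag{3}$$
Near a given $v_0\in\mathbb S$, let $j$ be the largest element of $\mathcal J(f(v_0))$, and project $v$ orthogonally onto $E_j(f(v))^\perp$. The projection is nonzero by our supposition, so it satisfies (3) near $v_0$. Both conditions in (3) are convex. We may therefore glue the local maps by a partition of unity and normalize.

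Let $h=(f,g):\mathbb S\to U\times\mathbb S$. Near a point $v$ with $f(v)\in U_j$, use the frame chosen above. By (3), $h^*u_a=0$ for $a\le d$, and hence also $h^*\theta_a=0$ for $a\le d$. The only terms of $\Phi_i$ that can survive are those in which all the indices $1,\dots,d$ occur in curvature factors. These vanish by ($*$). Thus $h^*\Pi=0$.

On the other hand,
$$h_t(v)=\Big(f((1-t)v),\ \frac{(1-t)g(v)+tv}{|(1-t)g(v)+tv|}\Big)$$
is a homotopy in $U\times\mathbb S$ from $h$ to the inclusion of the fiber over $f(0)$. Since $\Pi$ is closed, $\int_{\mathbb S}h^*\Pi$ equals the integral of $\Pi$ over that fiber, which is not zero. This is a contradiction. ∎

The next lemma produces such nested bundles from a decreasing sequence of quadratic forms.

**Lemma 3.2** *Let $A_1(\lambda)\ge\dots\ge A_p(\lambda)$ be quadratic forms on $\mathbb R^N$ depending smoothly on $\lambda\in\Sigma$. Let $f:\mathbb B\to\Sigma$ be continuous, and suppose that*
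$$A_p(f(v))(v)>0\qquad(v\in\mathbb S).\tag{4}$$
*Then there is $\lambda\in f(\mathbb B)$ such that each $A_j(\lambda)$ either is singular or has an even index not larger than $k$.*

*Proof* Let $G_j$ be the open set on which $A_j$ is nonsingular and its index is odd or larger than $k$. Suppose that the $G_j$ cover $f(\mathbb B)$. This property and (4) survive small perturbations of $f$, so we may take $f$ smooth.

Choose smooth functions $\chi_j:\Sigma\to[0,1]$, with compact support in $G_j$, such that the interiors $O_j$ of the sets $\{\chi_j=1\}$ cover $f(\mathbb B)$. On $G_j$, let $P_j$ be the spectral projection onto the positive eigenspaces of $A_j$. The operators
$$\Psi_j=\mathrm{Id}-\chi_jP_j$$
are smooth on all of $\Sigma$, and $A_j(\Psi_jv)\le A_j(v)$ for every $v$. Define
$$E_j=\Psi_p\Psi_{p-1}\cdots\Psi_j\,\mathbb R^N\qquad\text{over }O_j.$$
Clearly $E_i\subset E_j$ over $O_i\cap O_j$ for $i<j$.

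Over $O_j$, the space $\Psi_j\mathbb R^N$ is the negative spectral subspace of $A_j$. For a nonzero $v$ in this space,
$$A_p(\Psi_p\cdots\Psi_{j+1}v)\le A_{p-1}(\Psi_{p-1}\cdots\Psi_{j+1}v)\le\dots\le A_j(v)<0.$$
Hence $E_j$ is a smooth bundle whose rank is the index of $A_j$, and $A_p$ is negative definite on it. Lemma 3.1 now contradicts (4). ∎

We return to the setting of Sect. 2.3. Let $\Lambda$ be the set of unit vectors in $\mathcal M$. The following lemma replaces normality. It assigns multipliers to critical directions in a continuous way, *on the whole ball*.

**Lemma 3.3** *Let $\Gamma$ be extremal, let $W\subset Y$ be a finite-dimensional subspace, and let $\epsilon>0$. Put $W_1=\{v\in W\cap\mathcal C:\|v\|\le1\}$. Then there is a continuous map $f:W_1\to\Lambda$ such that*
$$H_{f(v)}(v)\ge-\epsilon\qquad(v\in W_1).$$
*In particular, $\Lambda$ is not empty.*

*Proof* The cone $\hat K=K+\Gamma'Y$ is polyhedral, and its polar is $\mathcal M$. There is a Lipschitz map $\psi:\mathbb R^\ell\to Y$, with values in a finite-dimensional subspace, such that
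$$\psi(0)=0,\qquad z+\Gamma'\psi(z)\in K\quad(z\in\hat K).\tag{5}$$
To construct it, subdivide $\hat K$ into a simplicial fan. Define $\psi$ on a generator of each ray so that (5) holds there, and extend it linearly to each simplicial cone. Then compose with the nearest point projection onto $\hat K$.

Let $Y'$ be a finite-dimensional subspace containing $W$ and the range of $\psi$, and let $U\subset Y'$ be as in Definition 2.2. Put $\rho(y)=\Gamma(y)-\Gamma'y$. On the ball of radius $2r$ in $Y'$, the map $\rho$ has size $O(r^2)$ and Lipschitz constant $O(r)$.

For small $r>0$, choose $e$ as in Definition 2.2 with $|e|\le r^3$. For each $v\in W_1$, the map
$$w\mapsto\psi(\rho(rv+w)+e)$$
is a contraction of the ball of radius $r$ in $Y'$. Its fixed point $w(v)$ is continuous in $v$ and is $O(r^2)$. Put $z(v)=\rho(rv+w(v))+e$, so that $w(v)=\psi(z(v))$ and
$$z(v)=\tfrac12r^2\,\Gamma''(v)+o(r^2)\quad\text{uniformly on }W_1.\tag{6}$$
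If $z(v)$ belonged to $\hat K$, then (5) would give
$$\Gamma(rv+w(v))+e=r\,\Gamma'v+z(v)+\Gamma'\psi(z(v))\in K,$$
contrary to the choice of $e$. Hence $z(v)\notin\hat K$.

Let $\pi$ be the nearest point projection onto $\mathcal M$. It satisfies $\langle\pi(z),z\rangle=|\pi(z)|^2$, and it vanishes exactly on $\hat K$. Therefore
$$f(v)=\pi(z(v))/|\pi(z(v))|$$
is a continuous map into $\Lambda$ with $\langle f(v),z(v)\rangle>0$. By (6), it has the required property when $r$ is small. ∎

*Proof of Theorem 2.3* Let $\Sigma$ be the unit sphere of the linear span of $\mathcal M$. It has dimension $k$ and contains the compact set $\Lambda$. We first establish the following claim.

(C) For every finite-dimensional subspace $W\subset V$ and every $\epsilon>0$, there is a continuous map $f$ from the closed unit ball of $W$ to $\Lambda$ with $H_{f(v)}(v)\ge-\epsilon$.

If $V\subset\mathcal C$, this is Lemma 3.3. Suppose instead that $\mathcal M$ contains no line and $V\subset\mathcal C\cup(-\mathcal C)$. Lemma 3.3, the compactness of $\Lambda$ and the evenness of $H_\lambda$ give
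$$\max_{\lambda\in\Lambda}H_\lambda(v)\ge0\qquad(v\in V).\tag{7}$$
For any $\epsilon'>0$, a partition of unity then gives a continuous map $\tilde f$ from the ball to $\operatorname{conv}\Lambda$ with $H_{\tilde f(v)}(v)>-\epsilon'$. The compact set $\operatorname{conv}\Lambda$ does not contain the origin. So $f=\tilde f/|\tilde f|$ proves (C) when $\epsilon'$ is small.

Suppose that the theorem is false. Then, for each $\lambda\in\Lambda$, there are $\epsilon_\lambda>0$ and a finite-dimensional subspace $W_\lambda\subset V$ for which one of the following holds.

i. $\dim W_\lambda=k+1$, and $H_\lambda+2\epsilon_\lambda\|\cdot\|^2$ is negative definite on $W_\lambda$.

ii. For some pair $(Z,c)$ of the chain, $W_\lambda\subset Z$ has odd dimension $m$, the form $H_\lambda+(c+2\epsilon_\lambda)\|\cdot\|^2$ is negative definite on $W_\lambda$, and $H_\lambda+(c-2\epsilon_\lambda)\|\cdot\|^2$ has index $m$ on $Z$.

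Choose a compact neighborhood $\Lambda_\lambda$ of $\lambda$ in $\Lambda$ such that $|H_\mu-H_\lambda|\le\epsilon_\lambda\|\cdot\|^2$ for $\mu\in\Lambda_\lambda$. Finitely many of these neighborhoods cover $\Lambda$, and we retain only the corresponding points $\lambda$. Let $W$ be the sum of their spaces $W_\lambda$, let $N=\dim W$, and let $\delta$ be the least of their numbers $\epsilon_\lambda$.

Consider a retained point $\lambda$ of type (ii), and let $\mu\in\Lambda_\lambda$. The form $H_\mu+(c+\delta)\|\cdot\|^2$ is negative definite on $W_\lambda$. It is strictly larger than $H_\lambda+(c-2\epsilon_\lambda)\|\cdot\|^2$, so it cannot be nonpositive on an $(m+1)$-dimensional subspace of $Z$. It is therefore nonsingular, with index $m$, on $W\cap Z$. Taking Schur complements, we see that
$$v\mapsto H_\mu(v)+(c+\delta)\|v\|^2+\kappa\operatorname{dist}(v,W\cap Z)^2\tag{8}$$
is nonsingular, with index $m$, on all of $W$ when $\kappa$ is large. By compactness, one $\kappa$ serves for all such $\lambda$ and $\mu$.

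Regard the forms (8) as functions of $\mu\in\Sigma$, and list them in the order of the chain. They form a decreasing sequence. Continue this sequence with the forms
$$H_\mu+\frac{\delta}{i}\|\cdot\|^2\qquad(i=1,\dots,N+1)\tag{9}$$
on $W$. If $\mu\in\Lambda_\lambda$ and $\lambda$ is of type (i), then all the forms (9) have index larger than $k$. At least one of them is nonsingular, because $H_\mu$ has at most $N$ eigenvalues on $W$.

Thus, at every $\mu\in\Lambda$, some member of the sequence is nonsingular and has an index that is odd or larger than $k$. But (C), with $\epsilon<\delta/(N+1)$, provides a map $f$ with values in $\Lambda$ that satisfies (4) for the last member. This contradicts Lemma 3.2. ∎

This also completes the proof of Theorem 2.2.

## 4 An Example and Applications

The following example shows that the zeros allowed in Theorem 2.2 do occur. It also shows that the theorem can reject an arc that passes the index test. It is modeled on the finite-dimensional counterexamples discussed in [7, 10].

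*Example 4.1* Let $T=[0,\pi]$ and $x=(z,u)\in\mathbb R\times\mathbb C$, with zero endpoint values. Let $\omega=e^{2\pi i/3}$ and $a\ge0$. We minimize
$$I_0(x)=\int_0^\pi\Big\{z+\tfrac12(\dot z^2+|\dot u|^2)-|u|^2+a\operatorname{Re}(u^2)\Big\}dt$$
subject to
$$I_\alpha(x)=\int_0^\pi\{-z+\operatorname{Re}(\omega^\alpha u^2)\}\,dt\le0\qquad(\alpha=1,2,3).$$

At $x_0=0$, the multipliers are the $\lambda\ge0$ with $\lambda_0=\lambda_1+\lambda_2+\lambda_3$. Thus $k=2$, and Theorem 2.1 does not apply. Normalize $\lambda_0=1$, and put $\zeta=a+\sum_1^3\lambda_\alpha\omega^\alpha$. Then
$$J''_\lambda(x_0;(z,u))=\int_0^\pi\{\dot z^2+|\dot u|^2-2|u|^2+2\operatorname{Re}(\zeta u^2)\}\,dt .$$
Every multiplier satisfies the strengthened Legendre condition. A rotation of $u$ decouples the Jacobi equation and gives
$$\Delta_\lambda(\tau)=\frac{\tau^4}{12}\cdot\frac{\sin\nu_+\tau}{\nu_+}\cdot\frac{\sin\nu_-\tau}{\nu_-},\qquad\nu_\pm^2=2\pm2|\zeta| .$$
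The last factor has its usual interpretation when $\nu_-^2\le0$.

Every multiplier has a conjugate point at $\pi/\nu_+<\pi$. If $\zeta\ne0$, then $\Delta_\lambda$ becomes negative immediately after this point. If $\zeta=0$, then $\Delta_\lambda\ge0$, and $\pi/\sqrt2$ is a double conjugate point.

Let first $a=0$. We claim that $x_0$ solves the problem. The constraints imply $\int z\,dt\ge\frac12|\int u^2dt|$. Multiply $u$ by a constant phase so that $\int u^2dt\ge0$, and write $u=u_1+iu_2$. Then $u_1$ and $u_2$ are orthogonal in $L^2$, and $N_j=\int u_j^2dt$ satisfy $N_1\ge N_2$.

Let $p_j$ be the component of $u_j$ along the normalized function $\sin t$. The sine expansion gives $\int\dot u_j^2dt\ge4N_j-3p_j^2$, and Bessel's inequality gives $p_1^2+p_2^2\le N_1$. Hence
$$2I_0(x)\ge(N_1-N_2)+(N_1+4N_2)-2(N_1+N_2)=N_2\ge0 .$$

Thus $x_0$ is a global solution at which the classical Jacobi condition fails for every multiplier. Exactly one normalized multiplier, $\lambda_1=\lambda_2=\lambda_3=\frac13$, satisfies the conclusion of Theorem 2.2, and its index equals $k$. In a product of $p$ copies of this problem, every nonzero multiplier has index at least $p$. So no bound on the index independent of $k$ could take the place of the parity condition.

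Now let $a=3/5$. The multiplier with $\lambda_1=\lambda_2=\lambda_3=\frac13$ has $\nu_+^2=16/5$ and $\nu_-^2=4/5$. Its index is $1=k-1$, so the index bound does not exclude $x_0$. However, $\operatorname{Re}\zeta\ge1/10$ for every normalized multiplier, and so every $\Delta_\lambda$ changes sign. By Theorem 2.2, $x_0$ is not a weak local solution.

We next compare Theorem 2.3 with the earlier conditions for (P). If $k\le1$, Corollary 2.1 leaves no room for a negative eigenvalue, and we recover a nonnegative second variation on the critical subspace, as in [4, 6].

Suppose now that the first variations of the equality constraints are independent, which is the first half of the properness condition of [1]. This means exactly that $\mathcal M$ contains no line. Taking $V=\mathbb Ry$ with $y\in\mathcal C$, and the chain $\{(V,0)\}$, we obtain a nonzero multiplier with $J_\lambda''(x_0;y)\ge0$. This is the condition of [11], and for $k=0$ it is Theorem 2.1. Conversely, in this case our proof uses only (7). The parity condition, taken over all the subspaces and chains allowed in Theorem 2.3, is then equivalent to the condition of [11]. Its advantage is that one multiplier serves for an entire chain, and that it can be tested by solving (1), without first finding a descent direction.

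For quadratic forms, this equivalence is a version of Yuan's lemma [5] for any number of matrices.

**Corollary 4.1** *For real symmetric $N\times N$ matrices $A_1,\dots,A_\ell$, the following are equivalent.*

a. *$\max_i\langle A_iv,v\rangle\ge0$ for all $v\in\mathbb R^N$.*

b. *For every positive definite $G$, some convex combination $A$ of the $A_i$ satisfies $\det(A+cG)\ge0$ for all $c\ge0$.*

c. *For every basis of $\mathbb R^N$, some convex combination of the forms $\langle A_iv,v\rangle$ has, in that basis, only nonnegative leading principal minors.*

*In (b) and (c), the combination can be chosen with at most $\ell-1$ negative eigenvalues.*

*Proof* Assume (a). The map $\Gamma(v)=(\langle A_iv,v\rangle)_{i\le\ell}$ is extremal for the nonpositive orthant $K$, with $e=\eta(1,\dots,1)$, $\eta>0$. Here $\mathcal M=\mathbb R^\ell_+$ and $\mathcal C=\mathbb R^N$. A form has negative determinant exactly when it has an odd stable index. For (b), apply Theorem 2.3 with the inner product $G$ and the chain $\{(\mathbb R^N,c):c\ge0\}$. For (c), use the flag of the basis, with $c=0$.

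Conversely, suppose that all the forms are negative at a unit vector $v$. Then (c) fails for any basis beginning with $v$. Let $P$ be the orthogonal projection onto $\mathbb Rv$, and put $G=\epsilon P+\epsilon^{-1}(\mathrm{Id}-P)$. For small $\epsilon$ and every convex combination $A$, the form $A+G$ is negative at $v$ and positive definite on $v^\perp$. Thus $\det(A+G)<0$, and (b) fails. ∎

For $\ell=2$ the matrix in (b) can be chosen positive semidefinite, which is Yuan's lemma.

Theorem 2.3 applies in the same way to other problems. At any local minimizer of a $C^2$ nonlinear program, Corollary 2.1 gives a nonzero Fritz John multiplier for which the Hessian of the Lagrangian, restricted to the lineality space of the critical cone, has only negative eigenvalues of even multiplicity.

Finally, consider a control system $\dot x=\varphi(t,x,u)$ with fixed initial point, $C^2$ data, and controls in $L^\infty$ subject to no pointwise constraints. Let the cost and finitely many inequality and equality constraints have the form
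$$g_\gamma(x(t_1))+\int_{t_0}^{t_1}L_\gamma(t,x,u)\,dt .$$
Let $Y$ be the space of bounded control variations with the $L^2$ norm, and let $\Gamma$ consist of the increments of the cost and of the active constraints. Its second derivative is bounded in this norm, and $\Gamma$ is extremal at a weak local minimizer. Hence parts (a) and (b) of Theorem 2.2 hold, with $V_\tau$ the space of variations in the critical subspace that vanish after time $\tau$. For this class of problems, we obtain the extension to optimal control asked for in [1], with no normality assumption.

Taking instead $K=\{0\}$, and for $\Gamma$ the increment of the endpoint map, gives a criterion for openness. The endpoint map is open at a given control if, for every nonzero covector annihilating the image of its differential, the associated Hessian on the kernel either has index at least the corank or has an odd stable index on some $V_\tau$. The first alternative is the criterion of [13]. The second does not involve the corank.

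## 5 Conclusions

Without normality, a solution of the isoperimetric problem may have conjugate points for every multiplier, and their number may be arbitrarily large. We have shown that a parity constraint persists. Some nonzero multiplier has finite index and, if it satisfies the strengthened Legendre condition, a Jacobi determinant that never changes sign. The same principle holds for smooth problems with finitely many constraints, and it contains the classical conditions for multiplier sets of dimension zero and one.

Our results concern weak minima and linear subspaces of critical directions. It remains open whether, for strong minima, the multiplier can also be required to satisfy the Weierstrass condition, and what form the parity condition takes under pointwise state or mixed constraints.
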